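# A Short Proof of the Width Bound for Computing Interventional Distributions in Latent Variable Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable elimination computes a marginal of a graphical model at a cost governed by the width of the graph. The **EID** algorithm of Shpitser, Richardson and Robins extends this method to interventional distributions in acyclic directed mixed graphs (ADMGs). We give a short proof of its soundness and of its running time bound. The proof rests on two identities: a kernel is the product of the kernels of its districts, and summing over a sink deletes it. These identities survive the elimination of a node, and they yield a divide-and-conquer evaluation of the Möbius transform. We retain the full strength of the original result and reduce its polynomial factor.

## 1 Introduction

When some common causes are unobserved, a causal model is conveniently described by an ADMG on the observed variables. The effects identifiable from such a graph are known [6], but the identifying formulas may involve very large probability tables. Shpitser, Richardson and Robins [7] addressed this problem with **EID**, a form of variable elimination [9] which acts on the parameters of a binary recursively factorizing model. Their main result is that **EID** is sound and takes time

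$$O\big(n+m+|\mathfrak Q(V^*\mid x)|+(n^*-|Y|)\,(b\,2^b+2^b\,n^*n^2(n+m))\big). \tag{1}$$

Here the graph has $n$ nodes and $m$ edges, $Y$ is the outcome set, $n^*$ nodes and $|\mathfrak Q(V^*\mid x)|$ parameters are relevant to the query, and $b$ is the binary width of the elimination order. This is their Corollary 1. Their Theorem 3 has $4^b$ in place of $b\,2^b$.

The models have since been studied as nested Markov models [2], [3], [5], and width bounds have been obtained for plug-in estimates [1]. To our knowledge, the argument of [7] is still the only one for (1). It uses eleven lemmas and a separate theorem on a memoized transform, and some of these are stated without proof. It traces the recursive calls of the **ID** algorithm, builds intrinsic sets from unions and closures, and relies on a parameterization theorem involving partitions of arbitrary sets into heads.

None of these devices is needed here. Our proof has two main steps. Lemma 4 shows that a direct recursion converts parameters to probabilities quickly, because the total size of its subproblems never grows. Lemma 5 shows that to eliminate a node $z$, one attaches $z$ to each set containing a child of $z$ and sums it out. Two published results on identification are used, but only to interpret the output causally.

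Section 2 fixes the graphical notation. Section 3 restates the recursive factorization as two identities, and Section 4 treats the binary parameters. Section 5 proves the main theorem, and Section 6 compares it with the original.

## 2 Notation and Basic Concepts

Let $\mathcal G$ be an ADMG on $V$, that is, a graph with directed and bidirected edges and no directed cycle. Each node $v$ carries a binary variable $x_v$. Nodes joined by a bidirected edge are *spouses*. We write $Pa(S)$ for the set of parents of nodes in $S$, which may meet $S$, and $S-v$ for $S\setminus\{v\}$.

The elements of $rh(S)=S\setminus Pa(S)$ are the *sinks* of $S$. A subset of $S$ is *ancestral in $S$* if it contains all its parents in $S$. Equivalently, it is obtained from $S$ by repeatedly deleting a sink. A nonempty set is *connected* if the bidirected edges inside it connect it. The maximal connected subsets of $S$ are its *districts*, and they form the partition $\mathcal D(S)$.

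**Definition 1** *The family $\mathcal I(\mathcal G)$ of* intrinsic *sets is the smallest family that includes $\mathcal D(V)$, and includes $\mathcal D(C-h)$ whenever $C$ is a member and $h$ is a sink of $C$. The* head *of an intrinsic set $C$ is $rh(C)$, and its* tail *is $Pa(C)$. A set is* admissible *if all its districts are intrinsic.*

The set $V$ is admissible. Deleting a sink preserves admissibility, since a sink of a set is also a sink of its own district.

A *hedge over* a connected set $C$ is a connected set $F\supsetneq C$ with $rh(F)\subseteq C$.

**Lemma 1** *There is no hedge over an intrinsic set. Over any other connected set there is a hedge which is itself intrinsic.*

*Proof:* Suppose $F$ is a hedge over an intrinsic set $C$. Let $C_0\supset\dots\supset C_k=C$ be a chain from Definition 1, with $C_0\in\mathcal D(V)$. Then $F\subseteq C_0$. If $F\subseteq C_i$ and $i<k$, the sink deleted from $C_i$ is not in $F$, for it would be a sink of $F$ outside $C$. As $F$ is connected and contains $C$, we get $F\subseteq C_{i+1}$. Thus $F\subseteq C$, a contradiction.

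If $C$ is connected but not intrinsic, take a minimal intrinsic set $F\supseteq C$. Every sink $h$ of $F$ lies in $C$, since otherwise a district of $F-h$ would contain $C$. □

In [7, Definition 4], a connected set $C$ is intrinsic if alternately restricting to its district and to its ancestors ends at $C$. That process never removes a node of a hedge over $C$, and it ends either at $C$ or at such a hedge. By Lemma 1, the two definitions agree.

To *project out* a node $z$, add an edge $a\to c$ for each path $a\to z\to c$. Add an edge $a\leftrightarrow c$ for each path $a\leftrightarrow z\to c$ or $a\leftarrow z\to c$ with $a\ne c$. Then delete $z$. Repeating this operation gives the usual *latent projection* onto the remaining nodes.

## 3 Recursive Factorization of ADMGs

**Definition 2** *A* kernel system *for $\mathcal G$ assigns to each admissible set $S$ a nonnegative function $f_S$ of $x_{S\cup Pa(S)}$, with $f_\emptyset=1$, such that*

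$$f_S=\prod_{D\in\mathcal D(S)}f_D, \tag{P}$$

$$\sum_{x_h}f_S=f_{S-h}\quad\text{for every sink } h \text{ of } S. \tag{S}$$

These identities go back to Tian and Pearl [8], and closely related definitions of the model appear in [2], [3].

We check that this is the model of [7]. There one is given conditional densities $f_C(x_C\mid x_{Pa(C)\setminus C})$ for $C\in\mathcal I(\mathcal G)$. A conditional density $p$ of $x_S$ *r-factorizes on $S$* if, for each $A$ ancestral in $S$:

(i) the margin of $p$ on $A$ is $\prod_{D\in\mathcal D(A)}f_D$;

(ii) if $A$ has several districts, each of these $f_D$ r-factorizes on $D$.

**Lemma 2** *A distribution $P$ r-factorizes on $V$ with densities $f_C$ if and only if their products (P) form a kernel system with $f_V=P$.*

*Proof:* In a kernel system, (S) and (P) give (i) for $p=f_S$, and (ii) follows by induction on $|S|$.

For the converse, (i) gives $f_V=P$. The conclusion of (ii) also holds when $A$ is a single district, since $f_A$ is then a margin of $p$ and sets ancestral in $A$ are ancestral in $S$. By induction on Definition 1, every $f_C$ therefore r-factorizes on $C$. Taking $A=C-h$ in (i) gives (S) for intrinsic sets. It extends to admissible sets because $x_h$ occurs in just one factor of (P). □

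### 3.1 Causal Effects

Fix disjoint sets $X,Y$, with values $x=x_X$ and $y=x_Y$. Let $V^*$ consist of $Y$ and all nodes with a directed path to $Y$ avoiding $X$. Then $Pa(V^*)\subseteq V^*\cup X$. For an r-factorizing distribution and an admissible $V^*$, the quantity to be computed is

$$P(y\mid do(x))=\sum_{x_{V^*\setminus Y}}f_{V^*}. \tag{2}$$

The next lemma, which is known (see [5]), justifies this notation. We derive it from two published facts.

* In a causal DAG model which obeys the g-formula and has latent projection $\mathcal G$, put $Q_S=P(x_S\mid do(x_{V\setminus S}))$. Each $Q_S$ depends only on $x_{S\cup Pa(S)}$, and these functions satisfy (P) and (S) for all $S\subseteq V$ [8].
* If a hedge over a connected subset of $V^*$ meets $X$, then $P(y\mid do(x))$ is not identifiable in $\mathcal G$ [6, Theorem 4].

**Lemma 3** *If $V^*$ is admissible, then (2) holds in every such causal model with observed distribution $P>0$, for any kernel system with $f_V=P$. Otherwise the effect is not identifiable in $\mathcal G$.*

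*Proof:* Since $V^*$ is ancestral in $V\setminus X$, (2) holds with $Q$ in place of $f$. So for the first claim it is enough to show that $P$ determines its kernel system.

Suppose $f_S>0$. Order $S$ topologically as $v_1,v_2,\ldots$, with initial segments $S_j$. By (S), $f_S$ determines each $f_{S_j}$. If $v_j$ lies in $D\in\mathcal D(S)$, then (P) gives $f_{S_j}/f_{S_{j-1}}=f_{D\cap S_j}/f_{D\cap S_{j-1}}$. The product of these ratios over $v_j\in D$ is $f_D$. Thus $f_S$ determines each $f_D$, as well as $f_{S-h}$ for each sink $h$, and all of these are positive. Induction on Definition 1 gives uniqueness.

If a district $D$ of $V^*$ is not intrinsic, Lemma 1 gives a hedge $F$ over $D$. Each node of $F$ has a directed path inside $F$ to $D$. If $F$ avoided $X$, it would lie in $V^*$, contrary to the maximality of $D$. So the second fact applies. □

## 4 Parameters of Binary Models

**Definition 3** *A* $q$ representation *of a kernel system $f$ gives, for each intrinsic set $C$ with head $H$, a table $q_C$ indexed by $x_{Pa(C)}$ such that*

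$$f_C\big|_{x_H=0}=q_C\cdot f_{C\setminus H}. \tag{Q}$$

By (S), $q_C$ is the conditional probability under $f_C$ that the head is zero given the tail. It is arbitrary where $f_{C\setminus H}=0$. These are the parameters called $q_H$ in [7]. They can also be described through an alternating sum over partitions into heads [7], [3], but we do not use that description.

We count arithmetic operations and array accesses at unit cost. The tables are kept in a dictionary $\mathfrak Q$, such as a trie, in which a key $C$ can be found, inserted or deleted in time $O(|C|)$. Reading a table entry then costs $O(n)$.

Figure 1 recovers probabilities from parameters. Its three cases are those of **FGMT** in [7]. We apply them to whole arrays, as in the fast Möbius transform [4], and hold the variables outside a chosen set $U$ at zero. Nothing is memoized.

> function **table**$(S,U)$
>
> INPUT: an admissible set $S$, and a set $U\supseteq Pa(S)$.
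>
> OUTPUT: the array, indexed by $x_U$, of values of $f_S$ with all other variables set to $0$.
>
> 1. If $S$ is empty or has several districts, return the entrywise product $\prod_{D\in\mathcal D(S)}\mathbf{table}(D,U)$.
> 2. Otherwise, if $S$ has a sink $h\in U$, let $\alpha=\mathbf{table}(S,U-h)$ and $\beta=\mathbf{table}(S-h,U-h)$. Return the array equal to $\alpha$ where $x_h=0$ and to $\beta-\alpha$ where $x_h=1$.
> 3. Otherwise, return $q_S\cdot\mathbf{table}(S\setminus rh(S),U)$.

Figure 1: Converting parameters to probabilities.

**Lemma 4** *The function* **table** *is correct. Given the adjacency matrices of $\mathcal G$, it takes time $O(n^3 2^{|U|})$.*

*Proof:* Each recursive call receives an admissible set. The condition $Pa(S)\subseteq U$ is preserved because a sink of $S$ is not in $Pa(S)$. Also $|S|+|U|$ decreases, so the recursion has $O(n)$ levels. Lines 1, 2 and 3 are the identities (P), (S) and (Q), respectively, which proves correctness.

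Give a call the weight $|S|\,2^{|U|}$. Its immediate subcalls have no greater total weight: line 1 partitions $S$, line 2 makes two calls of at most half the weight, and line 3 shrinks $S$. Hence each level weighs at most $n2^{|U|}$, for the initial $U$.

Apart from its subcalls, a call with $S\neq\emptyset$ spends $O(|S|^2)$ on districts and sinks and $O(n)$ on each array entry. This is $O(n)$ times its weight. A subcall with $S=\emptyset$ only fills an array with ones and can be charged to its caller. Summing over the levels gives the bound. □

## 5 Computing Interventional Marginals

Figure 2 implements **EID**. It has the two stages of [7]: restrict to $V^*$, then eliminate the nodes of $V^*\setminus Y$ one at a time. The update formula is also that of [7], with **table** evaluating the Möbius transforms.

The dictionary is updated in place, and keys containing a discarded node are ignored. Accordingly, we say that $\mathfrak Q$ *holds* $f$ on $\mathcal G$ if its keys within the node set of $\mathcal G$ are exactly the intrinsic sets, and their tables form a $q$ representation of $f$.

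> function **EID**$(Y,x,\mathfrak Q,\mathcal G,\pi)$
>
> INPUT: a query, a dictionary holding a kernel system on $\mathcal G$, and an order $\pi$ on $V^*\setminus Y$.
>
> OUTPUT: a $q$ representation of $P(y\mid do(x))$, or **FAIL**.
>
> 1. Find $V^*$. If one of its districts is not a key of $\mathfrak Q$, return **FAIL**.
> 2. Replace $\mathcal G$ by its induced subgraph on $V^*$. From now on, read the input tables with $x_X=x$.
> 3. For each $z$ in the order $\pi$, let $(\mathfrak Q,\mathcal G)\leftarrow$ **sum-one**$(z,\mathfrak Q,\mathcal G)$.
> 4. Return $(\mathfrak Q,\mathcal G)$.
>
> function **sum-one**$(z,\mathfrak Q,\mathcal G)$
>
> 1. Project out $z$ to obtain $\mathcal G'$.
> 2. List the family $\mathcal A_z$ of sets in $\mathcal I(\mathcal G')$ that contain a child of $z$.
> 3. For each $I\in\mathcal A_z$, with head $H$ and tail $T$ in $\mathcal G'$, compute
> $$q'_I=\frac{\sum_{x_z}\mathbf{table}(I\cup\{z\},\;T\cup\{z\})}{\sum_{x_z}\mathbf{table}((I\cup\{z\})\setminus H,\;T\cup\{z\})},$$
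> where **table** is run on $\mathcal G$, and $0/0=0$.
> 4. Then, for each such $I$, store $q'_I$ under the key $I$, and delete any keys $C$ with $H\subseteq C\subsetneq I$.
> 5. Return $(\mathfrak Q,\mathcal G')$.

Figure 2: An implementation of **EID**.

### 5.1 Soundness

Let $f$ be a kernel system for an ADMG $\mathcal G$ on $V$, and let $\mathcal G'$ result from projecting out $z$. Write $Pa'$ for parents in $\mathcal G'$. For $S\subseteq V-z$, put

$$S^+=\begin{cases}S\cup\{z\}&\text{if } S \text{ contains a child of } z,\\ S&\text{otherwise.}\end{cases}$$

In the first case $Pa(S^+)=Pa'(S)\cup\{z\}$. In the second case $Pa(S)=Pa'(S)$ and the two graphs agree on $S$, since every new edge has an arrowhead at a child of $z$.

The next lemma contains Lemma 6 of [7]. It also shows that the margin r-factorizes, which is what allows elimination to be repeated.

**Lemma 5** *If $S$ is admissible in $\mathcal G'$, then $S^+$ is admissible in $\mathcal G$. The functions*

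$$f'_S=\sum_{x_{S^+\setminus S}}f_{S^+}$$

*form a kernel system for $\mathcal G'$, and $f'_{V-z}=\sum_{x_z}f_V$.*

*Proof:* We make two observations about an arbitrary set $S\subseteq V-z$.

(a) *If $D_1,\dots,D_k$ are the districts of $S$ in $\mathcal G'$, then the sets $D_i^+$ partition $S^+$, and no bidirected edge of $\mathcal G$ joins two of them.* Bidirected edges inside $S$ persist in $\mathcal G'$, so only $z$ needs attention. If $D_i$ contains a child $c$ of $z$, then every other child or spouse of $z$ in $S$ is a spouse of $c$ in $\mathcal G'$, and so lies in $D_i$.

(b) *If $h$ is a sink of $S$ in $\mathcal G'$, then $(S-h)^+$ is obtained from $S^+$ by deleting one or two sinks in $\mathcal G$.* First, $h$ is a sink of $S^+$, because a path $h\to c$ or $h\to z\to c$ with $c\in S$ would give $h\to c$ in $\mathcal G'$. Deleting $h$ leaves $(S-h)^+$, unless $h$ was the only child of $z$ in $S$. In that case $z$ has become a sink, and we delete it too.

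The set $(V-z)^+$ is either $V$, or $V$ with the sink $z$ deleted. So it is admissible, and $f'_{V-z}=\sum_{x_z}f_V$. By (a), $S^+$ is admissible exactly when all the $D_i^+$ are. By (b), if $S^+$ is admissible then so is $(S-h)^+$. Induction on Definition 1 in $\mathcal G'$ now proves the first claim for intrinsic sets, and (a) extends it to admissible sets.

The formulas for $Pa'$ show that $f'_S$ depends only on $x_{S\cup Pa'(S)}$. By (a), $f_{S^+}=\prod_i f_{D_i^+}$, and $x_z$ occurs only in the factor with $z\in D_i^+$, if there is one. This gives (P) for $f'$. Applying (S) to the deletions in (b) gives (S) for $f'$. □

**Lemma 6** *If $\mathfrak Q$ holds $f$ on $\mathcal G$, then after* **sum-one** *it holds $f'$ on $\mathcal G'$.*

*Proof:* Let $I\in\mathcal I(\mathcal G')$ have head $H$ and tail $T$. If $I\notin\mathcal A_z$, then $I=I^+$ is admissible and connected in $\mathcal G$. So it is intrinsic there, with the same head and tail. As $f'_I=f_I$ and $f'_{I\setminus H}=f_{I\setminus H}$, its old table remains correct.

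If $I\in\mathcal A_z$, then $I^+=I\cup\{z\}$ is admissible, with parent set $T\cup\{z\}$. By (b), the nodes of $H$ are sinks of $I^+$, so both calls in line 3 are valid. The numerator is $f'_I$ at $x_H=0$. The denominator is

$$\sum_{x_z}f_{I^+\setminus H}=\sum_{x_z}\sum_{x_H}f_{I^+}=\sum_{x_H}f'_I=f'_{I\setminus H}.$$

The numerator vanishes wherever the denominator does, so (Q) holds.

It remains to see that line 4 deletes exactly the obsolete keys. An old key $C\subseteq V-z$ is connected in $\mathcal G'$. By Lemma 1, it fails to be intrinsic in $\mathcal G'$ exactly when some $I\in\mathcal I(\mathcal G')$ is a hedge over it, that is, when $H\subseteq C\subsetneq I$. Any such $I$ lies in $\mathcal A_z$, since otherwise it would already be a hedge over $C$ in $\mathcal G$. □

### 5.2 Binary Width

**Definition 4** *The* binary width *of the order $\pi$ is*

$$b=\max_{z\in V^*\setminus Y}\ \log_2\sum_{I\in\mathcal A_z}2^{|Pa'(I)|},$$

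*where $\mathcal A_z$ and $Pa'$ refer to the step that eliminates $z$. We put $b=0$ if $V^*=Y$.*

This is the width of [7, Definitions 12 and 13]. The sum there runs over heads, but heads determine intrinsic sets: the union of two distinct intrinsic sets with the same head would be a hedge over one of them. We leave the fixed nodes $X$ out of the tails. Counting them could only increase $b$.

### 5.3 Complexity Analysis

We can now assemble the main result. Let $n^*=|V^*|$.

**Theorem 1** *Let $\mathfrak Q$ be a $q$ representation of a binary distribution which r-factorizes according to $\mathcal G$, and let $\pi$ be any elimination order. Then* **EID** *returns* **FAIL** *exactly when $P(y\mid do(x))$ is not identifiable in $\mathcal G$. Otherwise it returns a $q$ representation of the distribution (2). Its running time is*

$$O\big(n+m+(n^*-|Y|)\,n^3\,2^b\big).$$

*In particular, it satisfies the bound (1).*

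*Proof:* Line 1 tests whether $V^*$ is admissible, so the claim about **FAIL** is Lemma 3.

Suppose the test succeeds, and let $f$ be the kernel system given by Lemma 2. By Definition 1, the intrinsic sets of the subgraph induced on $V^*$ are intrinsic in $\mathcal G$. Conversely, an intrinsic set of $\mathcal G$ inside $V^*$ has no hedge over it, so by Lemma 1 it is intrinsic in the subgraph. Since $Pa(V^*)\subseteq V^*\cup X$, setting $x_X=x$ in $f$ gives a kernel system for the subgraph, and $\mathfrak Q$ holds it after line 2. Applying Lemmas 5 and 6 at each step, the final dictionary holds a kernel system whose kernel on $Y$ is (2).

Lines 1 and 2 of **EID** take time $O(n+m)$. We show that each call of **sum-one** takes time $O(n^32^b)$.

*Line 1.* Forming the adjacency matrices and the projection costs $O(n^2)$. Here $2^b\ge1$, because $z$ is an ancestor of $Y$ and so some district of $\mathcal G'$ contains a child of $z$.

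*Line 2.* Generate the intrinsic sets of $\mathcal G'$ by Definition 1, discarding sets already seen and sets with no child of $z$. Every set in a chain leading to $I\in\mathcal A_z$ contains $I$, so this search finds all of $\mathcal A_z$. Each retained set needs at most $n$ computations of districts, at cost $O(n^2)$ each. Finally, $|\mathcal A_z|\le2^b$.

*Lines 3 and 4.* By Lemma 4, computing $q'_I$ costs $O(n^32^{|T|})$. There are at most $2^{|I\setminus H|}\le2^{|T|}$ keys to try for deletion, at cost $O(n)$ each. The sum of $2^{|T|}$ over $\mathcal A_z$ is at most $2^b$.

There are $n^*-|Y|$ calls, which gives the stated time. It implies (1) because $n^3\le n^*n^2(n+m)$. □

### 5.4 An Example

Take the path $1\to2\to3\to4$ together with $1\leftrightarrow3$ and $1\leftrightarrow4$. Writing sets as strings, the intrinsic sets are $134$, $13$ and the four singletons. For the query $P(x_4\mid do(x_3))$ we have $V^*=\{4\}$, and the answer is given by the stored entry $q_4(x_3)$.

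To obtain the margin on $134$, we eliminate node $2$, which adds the edge $1\to3$. Then $\mathcal A_2=\{134,13\}$, with tails $13$ and $1$, so $2^b=6$. For $I=13$, the numerator splits into the districts $2$ and $13$. In the latter, **table** branches on the sink $1$. At $x_1=1$ the result is

$$q'_{13}(1)=\frac{q_2(1)\,[q_3(0)-q_{13}(0)]+(1-q_2(1))\,[q_3(1)-q_{13}(1)]}{1-q_1}.$$

Line 4 deletes the keys $3$ and $4$, over which $13$ and $134$ have become hedges.

## 6 Discussion

We have derived the soundness and running time of **EID** from the product and sum identities for kernels. The model, the queries, the parameters and the width are those of [7], and Theorem 1 implies the bounds of both Theorem 3 and Corollary 1 there. Positivity was needed only for the causal interpretation in Lemma 3.

Updating in place also closes a gap in the original analysis. The pseudocode in [7] lists all intrinsic sets at every step, and their number is taken to be at most $n^*2^b$. This can fail: adding to $Y$ a separate bidirected clique on $k$ nodes creates $2^k-1$ intrinsic sets without changing $b$. Figure 2 never visits those sets.

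For the same reason, our bound has no term $|\mathfrak Q(V^*\mid x)|$. In (1) that term pays for selecting the relevant input parameters, which we leave where they are. If they are copied out as in [7], a final pass that drops the keys not contained in $Y$, at one test per key, leaves exactly the list of output parameters.
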